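\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A chain rule proof of the tight continuity bounds for the quantum
conditional mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shirokov's continuity bounds of Fannes' type and of
Winter's type for the quantum conditional mutual information $I(A\!:\!B|C)$.

The main simplification concerns the second bound, in which the mean energy of
$A$ is constrained by a positive Hamiltonian with finite partition function at
all temperatures. Instead of truncating the states, we split $A$ into a
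finite-dimensional tensor factor and a factor of small entropy, and apply the
chain rule. This improves the constants, and each one-sided estimate needs the
energy constraint on only one of the two states. The same splitting gives a
bound with no free parameter, which is tight for large energy for every such
Hamiltonian on an infinite-dimensional space.

We deduce the corresponding bounds for $n$ copies of a channel, for the Holevo
quantity of discrete ensembles and for capacities of finite-dimensional
channels.
\end{abstract}

\tableofcontents

\section{Introduction}

Converse theorems and approximation arguments in quantum information theory
often depend on how much an entropic quantity can change under a small
perturbation of the state. For the conditional entropy this question was
answered by Alicki and Fannes \cite{AF} and, in a tight form that also covers
energy constraints, by Winter \cite{W}. For the quantum conditional mutual
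information (QCMI) the answer is the main result of Shirokov's paper \cite{S}.
It consists of two bounds on
$\Delta=|I(A\!:\!B|C)_\rho-I(A\!:\!B|C)_\sigma|$ for states with
$\frac12\|\rho-\sigma\|_1\leq\varepsilon$ (the notation is explained in
Section 2). The bound of Fannes' type \cite[Proposition 1, Corollary 1]{S} is
\begin{equation}\label{S1}
\Delta\leq 2\varepsilon\log d+2g(\varepsilon),\qquad
d=\min\{\dim\HH_A,\dim\HH_B\}<+\infty,
\end{equation}
with $g$ in place of $2g$ if the states agree on $AC$ or on $BC$. The bound of
Winter's type \cite[Proposition 2]{S} is
\begin{equation}\label{S2}
\Delta\leq 2\varepsilon(2t+r)\,\widehat F\!\left(\frac{E}{\varepsilon t}\right)
+2g(\varepsilon r)+4h_2(\varepsilon t),\qquad r=\frac{1+t/2}{1-\varepsilon t},
\end{equation}
for all $t\in(0,\frac1{2\varepsilon}]$. Here $A$ has a positive Hamiltonian
$H_A$ with $\Tr e^{-\lambda H_A}<+\infty$ for all $\lambda>0$, the states
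$\rho_A$ and $\sigma_A$ have mean energy at most $E$, and $\widehat F$ is an
upper bound for the maximal entropy $F$ as a function of the energy.

Most of the work lies in (\ref{S2}). Its proof in \cite{S} follows Winter's
two-step method, whose general form is described in \cite[Section 3.2]{Rev}.
Both states are projected onto a low energy subspace and renormalized. One then
has to estimate the distance between the new states, the entropy removed by the
projection, and the change of the QCMI in both directions. The last estimate
rests on a separate lemma from \cite{SE}.

The later methods known to us do not give (\ref{S2}) in full. The purification
method \cite{Pur} has $\sqrt\varepsilon$ in the main term, and its tight
refinement \cite{Adv} needs a stronger condition on the Hamiltonian. The
quasi-classical method \cite{QC} applies to special pairs of states, such as
commuting ones. The recent sharp bound for the conditional entropy \cite{BCKLZ}
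is finite-dimensional, and applying it to both terms of $H(A|C)-H(A|BC)$ doubles
the main term of (\ref{S1}).

In this paper we use a tensor factor in place of a subspace. Dividing the number
of an energy level by $d$ with remainder splits $A$ into a $d$-dimensional
system $A'$ and a system $A''$. The chain rule and (\ref{S1}) give at once
\[
I(A\!:\!B|C)_\rho-I(A\!:\!B|C)_\sigma\leq
2\varepsilon\log d+2H(\rho_{A''})+2g(\varepsilon),
\]
and it only remains to estimate the Shannon entropy of one integer-valued random
variable. No renormalization and no lemma on projected states is needed. The
result is (\ref{S2}) with each of its three terms reduced (Proposition
\ref{winter} and Remark \ref{compare}). Another choice of $d$ gives, under the
same assumptions,
\[
\Delta\leq 2\varepsilon F(E/\varepsilon)+4g(\varepsilon)
\]
(Proposition \ref{free}). We have not found this bound for arbitrary pairs of
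states in the literature.

We also prove (\ref{S1}), in the general form given in \cite{S}. Here we keep
the decomposition of Alicki, Fannes and Winter, and in finite dimensions our
argument is a rearrangement of theirs. Its advantage is that one identity covers
all cases, so the additional limiting argument of \cite{S} for states with equal
marginals is not needed.

Several other ingredients are borrowed. Recording a mixture in a classical
register is a standard way to handle the QCMI \cite{CW}. It is well known that
discarding a system lowers the QCMI by at most twice its entropy. The cutoff
$E/\delta$ and the estimate of the entropy of the tail are Winter's \cite{W},
and division of the level number with remainder is an old device in the theory
of the oscillator \cite{BG}. What we add is the use of this splitting in place
of truncation.

Sections 3.3, 4 and 5 derive the bounds for $n$ copies of a channel, for the
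Holevo quantity of discrete ensembles and for capacities of finite-dimensional
channels. The reductions used there are those of \cite{LS,S}. We do not revisit
the results of \cite{S} on topologies, local continuity and continuous
ensembles.

\section{Preliminaries}

Hilbert spaces are separable and logarithms are natural. We write $H(\rho)$ for
the von Neumann entropy, $H(\rho\|\sigma)$ for the relative entropy, $S$ for the
Shannon entropy and $h_2$ for the binary entropy. The function
\[
g(x)=(1+x)\,h_2\!\left(\frac{x}{1+x}\right)=\log(1+x)+x\log(1+1/x),\qquad g(0)=0,
\]
is increasing. The facts collected in this section are standard
\cite{H,OP,Wehrl}.

The entropy of a state is at most the Shannon entropy of its diagonal in any
orthonormal basis. The mutual information
$I(A\!:\!B)_\rho=H(\rho_{AB}\|\rho_A\otimes\rho_B)$ satisfies
\begin{equation}\label{mi}
0\leq I(A\!:\!C)_\rho\leq I(A\!:\!BC)_\rho\leq 2H(\rho_A).
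\end{equation}
A state $\omega=\sum_xp_x\,\omega^x_{AY}\otimes\pr{x}_X$, where $\{|x\rangle\}$
is an orthonormal basis, is called \emph{classical on $X$}. For such a state
\begin{gather}
I(A\!:\!X)_\omega=\sum_xp_xH(\omega^x_A\|\omega_A)
\leq\min\{H(\omega_A),H(\omega_X)\},\label{qc1}\\
I(A\!:\!YX)_\omega=I(A\!:\!X)_\omega+\sum_xp_xI(A\!:\!Y)_{\omega^x}.\label{qc2}
\end{gather}

We call a Hamiltonian $H_A$ \emph{admissible} if
\[
H_A=\sum_{0\leq n<\dim\HH_A}E_n\pr{n},\qquad 0=E_0\leq E_1\leq\dots,
\]
in some orthonormal basis, and $Z(\lambda)=\sum_ne^{-\lambda E_n}$ is finite for
all $\lambda>0$. The condition $E_0=0$ is only a normalization (see Remark
\ref{compare}). By the Gibbs variational principle,
\begin{equation}\label{gibbs}
F(E):=\sup_{\Tr H_A\rho\leq E}H(\rho)
=\inf_{\lambda>0}\,[\lambda E+\log Z(\lambda)],\qquad E\geq0.
\end{equation}
If $\dim\HH_A=+\infty$ and $E>0$, the supremum is attained at the Gibbs state of
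mean energy $E$. The function $F$ is nonnegative, nondecreasing and concave.
Concavity and $F(0)\geq0$ give
\begin{equation}\label{mono}
pF(E/p)\leq\delta F(E/\delta)\quad\text{for }\;0<p\leq\delta.
\end{equation}

A continuity bound is called \emph{tight} for large dimension (or energy) if,
for fixed $\varepsilon$, the ratio of the largest possible variation to the
bound tends to $1$ as the dimension (or energy) grows.

\section{Continuity bounds for the QCMI}

For a state $\rho_{ABC}$ with finite $H(\rho_A)$ the QCMI is
\begin{equation}\label{def}
I(A\!:\!B|C)_\rho=I(A\!:\!BC)_\rho-I(A\!:\!C)_\rho.
\end{equation}
For an arbitrary state it is defined as $\sup_Pc_PI(A\!:\!B|C)_{\rho^P}$, where
$P$ runs over finite rank projectors in $\HH_A$, $c_P=\Tr P\rho_A$ and
$\rho^P=c_P^{-1}P\rho P$. By \cite[Theorem 2]{CMI} this function extends
(\ref{def}), is lower semicontinuous and is symmetric in $A$ and $B$. In
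particular,
\begin{equation}\label{lim}
I(A\!:\!B|C)_\rho=\lim_{k\to\infty}I(A\!:\!B|C)_{\rho^{P_k}}
\end{equation}
for any finite rank projectors $P_k$ increasing to the identity. The QCMI does
not change if one of the spaces is embedded isometrically in a larger one.

We need three familiar properties of the QCMI. The first is the chain rule
\begin{equation}\label{chain}
I(A\!:\!BD|C)=I(A\!:\!B|C)+I(A\!:\!D|BC).
\end{equation}
It is a telescoping identity for (\ref{def}) and passes to the limit
(\ref{lim}). By symmetry it also holds in the first argument. The second is
\begin{equation}\label{ub}
0\leq I(A\!:\!B|C)_\rho\leq2H(\rho_Y),\qquad Y=A,\,B,\,AC,\,BC.
\end{equation}
It follows from (\ref{mi}), symmetry and the consequence
$I(A\!:\!B|C)\leq I(AC\!:\!B)$ of the chain rule. The third concerns a state
$\omega=(1-p)\,\omega^0\otimes\pr0+p\,\omega^1\otimes\pr1$ of $ABCX$, where $X$
is a classical bit and $0<p<1$:
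\begin{equation}\label{bit}
\begin{gathered}
I(A\!:\!B|CX)_\omega=(1-p)I(A\!:\!B|C)_{\omega^0}+pI(A\!:\!B|C)_{\omega^1},\\
I(A\!:\!X|Y)_\omega\leq I(AY\!:\!X)_\omega\leq h_2(p),\qquad Y=C,\,BC.
\end{gathered}
\end{equation}
The first line follows from (\ref{qc2}), (\ref{def}) and (\ref{lim}), and the
second from (\ref{qc1}).

\subsection{The bound of Fannes' type}

For states $\rho,\sigma$ of $ABC$ put $\kappa=1$ if $\rho_{AC}=\sigma_{AC}$ or
$\rho_{BC}=\sigma_{BC}$, and $\kappa=2$ otherwise. We abbreviate
$I(A\!:\!B|C)_\rho$ to $f(\rho)$.

\begin{proposition}\label{fannes}
Let $\varepsilon=\frac12\|\rho-\sigma\|_1>0$ and let
$\tau_\pm=\varepsilon^{-1}[\rho-\sigma]_\pm$ be the normalized positive and
negative parts of $\rho-\sigma$. If $f$ is finite at $\rho,\sigma,\tau_+$ and
$\tau_-$, then
\begin{equation}\label{F1}
\bigl|f(\rho)-f(\sigma)-\varepsilon\,[f(\tau_+)-f(\tau_-)]\bigr|
\leq\kappa g(\varepsilon).
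\end{equation}
In particular, $|f(\rho)-f(\sigma)|\leq
\varepsilon\max\{f(\tau_+),f(\tau_-)\}+\kappa g(\varepsilon)$.
\end{proposition}

\begin{proof}
Expanding $I(A\!:\!BX|C)$ in two orders gives
\begin{equation}\label{two}
I(A\!:\!X|C)+I(A\!:\!B|CX)=I(A\!:\!B|C)+I(A\!:\!X|BC).
\end{equation}
Apply this to the states
\[
\omega=\frac{\rho\otimes\pr0+\varepsilon\tau_-\otimes\pr1}{1+\varepsilon},\qquad
\omega'=\frac{\sigma\otimes\pr0+\varepsilon\tau_+\otimes\pr1}{1+\varepsilon}.
\]
By (\ref{bit}) the left side is finite, hence so are all the terms. Since
$\rho+\varepsilon\tau_-=\sigma+\varepsilon\tau_+$, the term $I(A\!:\!B|C)$ is
the same for $\omega$ and $\omega'$. Subtracting, we obtain
\begin{multline*}
\frac{f(\rho)-f(\sigma)-\varepsilon\,[f(\tau_+)-f(\tau_-)]}{1+\varepsilon}\\
=\bigl[I(A\!:\!X|BC)_\omega-I(A\!:\!X|BC)_{\omega'}\bigr]
-\bigl[I(A\!:\!X|C)_\omega-I(A\!:\!X|C)_{\omega'}\bigr].
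\end{multline*}
Each bracket on the right is a difference of two numbers in
$[0,h_2(\frac{\varepsilon}{1+\varepsilon})]$. If $\rho_{AC}=\sigma_{AC}$, then
$\tau_+$ and $\tau_-$ also agree on $AC$, so $\omega_{ACX}=\omega'_{ACX}$ and
the second bracket vanishes. The case $\rho_{BC}=\sigma_{BC}$ is symmetric. This
proves (\ref{F1}), and the last assertion follows since $f\geq0$.
\end{proof}

\begin{corollary}\label{dim}
Let $\frac12\|\rho-\sigma\|_1\leq\varepsilon$. Suppose that for one of the
systems $Y=A,B,AC,BC$ the supports of $\rho_Y$ and $\sigma_Y$ lie in a common
subspace of finite dimension $d$. Then
\begin{equation}\label{F2}
|f(\rho)-f(\sigma)|\leq2\varepsilon\log d+\kappa g(\varepsilon).
\end{equation}
If both states are classical on $B$ in the same basis and $Y$ is $AC$ or $B$,
then $2\varepsilon\log d$ can be replaced by $\varepsilon\log d$.
\end{corollary}

\begin{proof}
Assume $\rho\neq\sigma$. If $P$ projects onto the given subspace, then
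$\rho-\sigma=P(\rho-\sigma)P$. Hence $\tau_\pm=P\tau_\pm P$, and
$f(\tau_\pm)\leq2\log d$ by (\ref{ub}). In the second case $\tau_\pm$ are
classical on $B$, so $f(\tau_\pm)\leq I(AC\!:\!B)_{\tau_\pm}\leq\log d$ by
(\ref{qc1}). Now use Proposition \ref{fannes} and the monotonicity of $g$.
\end{proof}

\begin{remark}\label{example}
Take a state $\psi_{AB}$ with finite $H(\psi_A)$, a number
$\varepsilon\in(0,1)$, and
\[
\sigma=\pr0_A\otimes\psi_B,\qquad\rho=(1-\varepsilon)\sigma+\varepsilon\psi.
\]
Then $\frac12\|\rho-\sigma\|_1\leq\varepsilon$ and $\rho_B=\sigma_B$. Recording
this mixture in a bit $X$ and using (\ref{two}) and (\ref{bit}), we get
\begin{equation}\label{lower}
I(A\!:\!B)_\rho-I(A\!:\!B)_\sigma\geq\varepsilon I(A\!:\!B)_\psi-h_2(\varepsilon).
\end{equation}
For a maximally entangled $\psi$ on $\mathbb{C}^d\otimes\mathbb{C}^d$ the right
side is $2\varepsilon\log d-h_2(\varepsilon)$. So (\ref{F2}) is tight for large
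$d$, already for trivial $C$.
\end{remark}

\subsection{The bound of Winter's type}

\begin{proposition}\label{winter}
Let $H_A$ be admissible and let $\rho,\sigma$ be states of $ABC$ with
$\Tr H_A\rho_A\leq E$ and $\frac12\|\rho-\sigma\|_1\leq\varepsilon$. Then for
every $\delta\in(0,\frac12]$
\begin{equation}\label{W1}
f(\rho)-f(\sigma)\leq
2(\varepsilon+\delta)F(E/\delta)+\kappa g(\varepsilon)+2h_2(\delta).
\end{equation}
If also $\Tr H_A\sigma_A\leq E$, the same bound holds for
$|f(\rho)-f(\sigma)|$.
\end{proposition}

Here $f(\rho)\leq2F(E)$ is finite, while $f(\sigma)=+\infty$ is allowed in
(\ref{W1}).

\begin{proof}
Fix an integer $d\geq1$ and split $A$ into two systems by the isometry
\begin{equation}\label{iso}
|qd+j\rangle_A\mapsto|j\rangle_{A'}\otimes|q\rangle_{A''},\qquad 0\leq j<d,
\end{equation}
defined on the eigenbasis of $H_A$. Thus $\dim\HH_{A'}=d$, and the basis of
$\HH_{A''}$ is indexed by the integers $q\geq0$ with $qd<\dim\HH_A$. By the
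chain rule,
\[
I(A\!:\!B|C)=I(A'\!:\!B|C)+I(A''\!:\!B|A'C).
\]
By (\ref{ub}) the last term is at most $2H(\rho_{A''})$ at $\rho$ and is
nonnegative at $\sigma$. Corollary \ref{dim} applies to the first term, since
tracing out $A''$ does not increase the distance and preserves equality of
marginals. Hence
\begin{equation}\label{split}
f(\rho)-f(\sigma)\leq2\varepsilon\log d+2H(\rho_{A''})+\kappa g(\varepsilon).
\end{equation}

Let $d$ be the number of indices $n$ with $E_n\leq E/\delta$. The uniform
mixture of these levels has energy at most $E/\delta$, so
\begin{equation}\label{head}
\log d\leq F(E/\delta).
\end{equation}
Let $N$ be a random integer with distribution $\langle n|\rho_A|n\rangle$. The
diagonal of $\rho_{A''}$ is the distribution of $\lfloor N/d\rfloor$, which is
zero unless $N\geq d$. By Markov's inequality this event has probability
$p\leq\delta$. If $p=0$, then $H(\rho_{A''})=0$. Otherwise the mean of $E_N$
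conditioned on this event is at most $E/p$, so the conditional distribution of
$N$ has entropy at most $F(E/p)$. Therefore, by (\ref{mono}),
\begin{equation}\label{tail}
H(\rho_{A''})\leq S(\lfloor N/d\rfloor)\leq h_2(p)+pF(E/p)
\leq h_2(\delta)+\delta F(E/\delta).
\end{equation}
Substituting (\ref{head}) and (\ref{tail}) in (\ref{split}) gives (\ref{W1}).
For the last assertion exchange $\rho$ and $\sigma$.
\end{proof}

\begin{remark}\label{compare}
Proposition \ref{winter} implies (\ref{S2}) in its whole range. Let $H_A$ be
positive, with finite partition function for all $\lambda>0$, lowest eigenvalue
$E_0\geq0$ and maximal entropy function $F\leq\widehat F$. Apply the proposition
to the Hamiltonian $H_A-E_0I$, the energy $E-E_0$ and $\delta=\varepsilon t$.
The maximal entropy that appears is
\[
F\bigl(E_0+(E-E_0)/\delta\bigr)\leq F(E/\delta)\leq\widehat F(E/\delta),
\]
since $\delta\leq1$. Thus
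\[
\Delta\leq2\varepsilon(t+1)\,\widehat F\!\left(\frac{E}{\varepsilon t}\right)
+2g(\varepsilon)+2h_2(\varepsilon t).
\]
As $r>1$, each term is at most the corresponding term of (\ref{S2}). The same
shift applies to the energy-constrained bounds below.
\end{remark}

This completes the proof of (\ref{S1}) and (\ref{S2}). A different choice of $d$
in (\ref{split}) eliminates the parameter $\delta$.

\begin{proposition}\label{free}
Let $H_A$ be admissible, $\varepsilon>0$, and let $\rho,\sigma$ be states of
$ABC$ with $\Tr H_A\rho_A\leq E$ and
$\frac12\|\rho-\sigma\|_1\leq\varepsilon$. Then
\begin{equation}\label{W2}
f(\rho)-f(\sigma)\leq2\varepsilon F(E/\varepsilon)+(2+\kappa)g(\varepsilon).
\end{equation}
If also $\Tr H_A\sigma_A\leq E$, the same bound holds for
$|f(\rho)-f(\sigma)|$.
\end{proposition}

\begin{proof}
Combine (\ref{split}) with Lemma \ref{block} below for $u=\varepsilon$, and take
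the infimum over $\lambda$ by means of (\ref{gibbs}).
\end{proof}

\begin{lemma}\label{block}
Let $H_A$ be admissible, $\Tr H_A\rho_A\leq E$ and $u,\lambda>0$. For the
splitting (\ref{iso}) with $d=\lceil Z(\lambda)/u\rceil$,
\[
u\log d+H(\rho_{A''})\leq u\,[\lambda E/u+\log Z(\lambda)]+g(u).
\]
\end{lemma}

\begin{proof}
Give $A''$ the Hamiltonian $G=\sum_qE_{qd}\pr{q}$. Since $E_{qd}\leq E_{qd+j}$,
we have $\Tr G\rho_{A''}\leq E$. For $q\geq1$ the number $e^{-\lambda E_{qd}}$
is at most the average of $e^{-\lambda E_n}$ over $(q-1)d\leq n<qd$. Hence
$\Tr e^{-\lambda G}\leq1+Z(\lambda)/d\leq1+u$, and (\ref{gibbs}) applied to $G$
gives
\[
H(\rho_{A''})\leq\lambda E+\log(1+u).
\]
Since $Z(\lambda)\geq1$, we also have $d\leq Z(\lambda)(1+1/u)$, that is,
\[
u\log d\leq u\log Z(\lambda)+u\log(1+1/u).
\]
Adding the two inequalities proves the lemma.
\end{proof}

\begin{remark}\label{tight}
Let $A$ and $B$ be infinite-dimensional and $E>0$. In Remark \ref{example} take
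for $\psi$ a purification of the Gibbs state of energy $E/\varepsilon$. Both
$\rho_A$ and $\sigma_A$ have energy at most $E$, and (\ref{lower}) reads
\[
I(A\!:\!B)_\rho-I(A\!:\!B)_\sigma\geq
2\varepsilon F(E/\varepsilon)-h_2(\varepsilon).
\]
So (\ref{W2}) is optimal up to an additive term depending only on $\varepsilon$.
As $F$ is unbounded, it is tight for large $E$.
\end{remark}

\begin{remark}\label{osc}
Consider the $\ell$-mode oscillator
$H_A=\sum_i\hbar\omega_i(a_i^\dagger a_i+\frac12)$, with
$E_0=\frac12\sum_i\hbar\omega_i$ and $E_*=(\prod_i\hbar\omega_i)^{1/\ell}$. Its
partition function is
$\prod_i[2\sinh(\lambda\hbar\omega_i/2)]^{-1}\leq(\lambda E_*)^{-\ell}$. Taking
$\lambda=\ell/E$ shows that Remark \ref{compare} applies with
\[
\widehat F(E)=\ell\log\frac{E+E_0}{\ell E_*}+\ell,\qquad
\widehat F(E/\delta)\leq\widehat F(E)-\ell\log\delta.
\]
This gives the bound of \cite[Corollary 3]{S}. Counting the levels below $E$
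gives $F(E)\geq\ell\log E-O(1)$, so $F(E)\sim\ell\log E$. For $t=1/\log E$ and
$\delta=\varepsilon t$, that bound, the bound (\ref{W1}) and the lower bound of
Remark \ref{tight} are all asymptotic to $2\varepsilon\ell\log E$. Hence both
upper bounds are tight for large $E$.
\end{remark}

\subsection{Outputs of $n$ copies of a channel}

Let $\Phi,\Psi$ be channels from $A$ to $B$ and let $\rho$ be a state of
$A_1\dots A_nCD$, where the $A_k$ are copies of $A$. Put
\[
\Delta^n=\bigl|I(B^n\!:\!D|C)_{\Phi^{\otimes n}\otimes\id(\rho)}
-I(B^n\!:\!D|C)_{\Psi^{\otimes n}\otimes\id(\rho)}\bigr|.
\]
In view of Remark \ref{compare}, the next statement implies the bounds of
\cite[Proposition 3]{S}.

\begin{proposition}\label{copies}
Let $\varepsilon>0$, and suppose that
$\frac12\|(\Phi-\Psi)\otimes\id_R(\omega)\|_1\leq\varepsilon$ for every system
$R$ and every state $\omega_{AR}$ with
$\omega_A\in\{\rho_{A_1},\dots,\rho_{A_n}\}$.

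\textup{A)} If $d_B=\dim\HH_B$ is finite, then
$\Delta^n\leq n\,[2\varepsilon\log d_B+g(\varepsilon)]$.

\textup{B)} Let $H_B$ be admissible, with maximal entropy function $F$. If
$\Phi(\rho_{A_k})$ and $\Psi(\rho_{A_k})$ have energy at most $e_k$ for each
$k$, then for every $\delta\in(0,\frac12]$
\[
\Delta^n\leq ng(\varepsilon)+2\sum_{k=1}^n\min\bigl\{
(\varepsilon+\delta)F(e_k/\delta)+h_2(\delta),\;
\varepsilon F(e_k/\varepsilon)+g(\varepsilon)\bigr\}.
\]
This remains true if every $e_k$ on the right is replaced by $n^{-1}\sum_ke_k$.
\end{proposition}

\begin{proof}
We use the telescoping argument of Leung and Smith \cite{LS}. Let
$\sigma^k=\Phi^{\otimes k}\otimes\Psi^{\otimes(n-k)}\otimes\id(\rho)$. Fix
$k\geq1$ and let $W$ consist of all outputs except $B_k$. The states $\sigma^k$
and $\sigma^{k-1}$ arise by applying $\Phi$ and $\Psi$ to the system $A_k$ of
one and the same state, whose marginal on $A_k$ is $\rho_{A_k}$. So
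$\frac12\|\sigma^k-\sigma^{k-1}\|_1\leq\varepsilon$, and the two states agree on
$WCD$. In the identity
\[
I(B^n\!:\!D|C)=I(W\!:\!D|C)+I(B_k\!:\!D|WC)
\]
the first term is therefore the same for both, and it is finite by (\ref{ub}).
Apply Corollary \ref{dim}, or Propositions \ref{winter} and \ref{free}, to the
second term with $\kappa=1$, and sum over $k$. The last assertion follows from
the concavity of $F$.
\end{proof}

For $B=A$ consider the channels
\begin{equation}\label{chan}
\Psi(\omega)=\pr0\Tr\omega,\qquad\Phi=(1-\varepsilon)\Psi+\varepsilon\,\id.
\end{equation}
On the input $\psi^{\otimes n}\otimes\rho_C$ they produce $n$ copies of the
states of Remark \ref{example}. So, for every $n$ and $C$, part A is tight for
large $d_B$, and part B is tight for large energy when $\dim\HH_B=+\infty$.

\section{Continuity bounds for the Holevo quantity}

Let $\mu=\{p_i,\rho_i\}_{i=1}^m$ and $\nu=\{q_j,\sigma_j\}_{j=1}^n$, where
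$m,n\leq+\infty$, be ensembles of states of $A$ with averages $\bar\rho$ and
$\bar\sigma$. The Holevo quantity is
$\chi(\mu)=\sum_ip_iH(\rho_i\|\bar\rho)$. We use the distance of Oreshkov and
Calsamiglia \cite{OC},
\[
D_*(\mu,\nu)=\frac12\inf\sum_{i,j}\|P_{ij}\rho_i-Q_{ij}\sigma_j\|_1,
\]
where $P_{ij},Q_{ij}\geq0$, $\sum_jP_{ij}=p_i$ and $\sum_iQ_{ij}=q_j$. It is at
most the Kantorovich distance, in which $P=Q$ is required. We also use
$D_0(\mu,\nu)=\frac12\sum_i\|p_i\rho_i-q_i\sigma_i\|_1$, where the shorter
ensemble is padded with zero probabilities.

\begin{proposition}\label{holevo}
Let $\varepsilon>0$ and $D_*(\mu,\nu)\leq\varepsilon$. Put $\kappa=1$ if
$\bar\rho=\bar\sigma$ and $\kappa=2$ otherwise.

\textup{A)} If $d=\min\{\dim\HH_A,mn\}$ is finite, then
$|\chi(\mu)-\chi(\nu)|\leq\varepsilon\log d+\kappa g(\varepsilon)$.

\textup{B)} If $H_A$ is admissible and $\bar\rho,\bar\sigma$ have energy at most
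$E$, then for every $\delta\in(0,\frac12]$
\begin{align*}
|\chi(\mu)-\chi(\nu)|&\leq
(\varepsilon+2\delta)F(E/\delta)+\kappa g(\varepsilon)+2h_2(\delta),\\
|\chi(\mu)-\chi(\nu)|&\leq
\varepsilon F(2E/\varepsilon)+\kappa g(\varepsilon)+2g(\varepsilon/2).
\end{align*}

The same bounds hold if $D_0(\mu,\nu)\leq\varepsilon$. In that case $mn$ can be
replaced by $\max\{m,n\}$, and one can also take $\kappa=1$ when $p_i=q_i$ for
all $i$.
\end{proposition}

\begin{proof}
By (\ref{qc1}), $\chi(\mu)$ and $\chi(\nu)$ are the values of $I(A\!:\!B)$ at
\[
\rho=\sum_{i,j}P_{ij}\,\rho_i\otimes\pr{ij},\qquad
\sigma=\sum_{i,j}Q_{ij}\,\sigma_j\otimes\pr{ij}.
\]
The bounds are continuous in $\varepsilon$, so we may assume that $P$ and $Q$
are chosen with $\frac12\|\rho-\sigma\|_1\leq\varepsilon$. Part A is then the
last assertion of Corollary \ref{dim} with trivial $C$.

The states remain classical on $B$ when $A''$ is traced out. So the same
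assertion gives (\ref{split}) with $\varepsilon\log d$ in place of
$2\varepsilon\log d$. The first bound of part B now follows from (\ref{head})
and (\ref{tail}), and the second from Lemma \ref{block} with $u=\varepsilon/2$.

For $D_0$ use the states $\sum_ip_i\rho_i\otimes\pr{i}$ and
$\sum_iq_i\sigma_i\otimes\pr{i}$, which agree on $B$ if $p_i=q_i$ for all $i$.
\end{proof}

With $\delta=\varepsilon t$ the first bound of part B is termwise at most the
corresponding bound of \cite{S}. For tightness take
$\psi=\sum_k\gamma_k\pr{k}\otimes\pr{k}$ in Remark \ref{example}. This gives two
ensembles whose Holevo quantities differ by at least
$\varepsilon S(\{\gamma_k\})-h_2(\varepsilon)$. The uniform distribution shows
that part A is tight for large $d$. The Gibbs distribution shows that for the
oscillator part B, with $\delta=1/\log E$, is tight for large $E$.

\section{Applications to channel capacities}

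Let $\Phi$ be a channel between finite-dimensional systems $A$ and $B$. Its
Holevo capacity $C_\chi(\Phi)$ is the supremum of
$I(B\!:\!D)_{\Phi\otimes\id(\rho)}$ over states $\rho_{AD}$ classical on $D$.
Its entanglement-assisted capacity $C_{\rm ea}(\Phi)$ is the supremum of the
same quantity over pure states with $D\cong A$. The classical and quantum
capacities are
\[
C(\Phi)=\lim_n\frac{C_\chi(\Phi^{\otimes n})}{n},\qquad
Q(\Phi)=\lim_n\frac1n\sup_{\rho}
\bigl[I(B^n\!:\!D)_{\Phi^{\otimes n}\otimes\id(\rho)}-H(\rho_D)\bigr],
\]
where the last supremum is over pure states of $A^nD$ \cite{H}. We write
$\|\cdot\|$ for the norm of a map induced by the trace norm and
$\|\cdot\|_\diamond$ for the diamond norm.

\begin{proposition}\label{cap}
Let $\Phi,\Psi$ be channels from $A$ to $B$, where $d_A=\dim\HH_A$ and
$d_B=\dim\HH_B$ are finite. Put $\varepsilon_0=\frac12\|\Phi-\Psi\|$ and
$\varepsilon=\frac12\|\Phi-\Psi\|_\diamond$. Then
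\begin{align*}
|C_\chi(\Phi)-C_\chi(\Psi)|&\leq\varepsilon_0\log d_B+g(\varepsilon_0),\\
|C_{\rm ea}(\Phi)-C_{\rm ea}(\Psi)|&\leq
2\varepsilon\log\min\{d_A,d_B\}+g(\varepsilon),\\
\max\{|C(\Phi)-C(\Psi)|,\,|Q(\Phi)-Q(\Psi)|\}&\leq
2\varepsilon\log d_B+g(\varepsilon).
\end{align*}
\end{proposition}

\begin{proof}
It suffices to compare the two channels on the same input. The outputs agree on
$D$, so $\kappa=1$. For one use of the channel, half the trace norm of their
difference is at most $\varepsilon$, and at most $\varepsilon_0$ if the input is
classical on $D$. So the first two bounds follow from Corollary \ref{dim}. The
third follows from Proposition \ref{copies}A, since $H(\rho_D)$ does not depend
on the channel.
\end{proof}

By (\ref{lower}), the channels (\ref{chan}) show that the bounds for $C_\chi$
and $C_{\rm ea}$ are tight for large dimension, and that the bound for $C$ is
tight up to a factor $2$. As observed in \cite{S}, the bound for $Q$ is tight
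because the erasure channel with erasure probability $\varepsilon\leq\frac12$
has quantum capacity $(1-2\varepsilon)\log d_A$ \cite{BDS}. For $C_{\rm ea}$
with $d_A\leq d_B$ the exact modulus of continuity is now known \cite{BCKLZ}.

\end{document}
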